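# How many frequencies does Fourier transform inverse regression need? Sharp counts for generic normal and elliptical predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inverse regression with a Fourier transform uses finitely many frequencies, and its theory assumes that they recover the central subspace. We determine how many are needed when the regression is fixed and a Lebesgue null set of predictor locations and scatter matrices is excluded. For a scalar response with $d$ indices and an additive error, any $m$ distinct positive frequencies at which the error's characteristic function is nonzero recover exactly $\min(2m,d)$ directions. We prove this in two settings. In the first, the predictors belong to an analytic elliptical family with $2d+1$ moments, and a level surface of the link has nonzero Gaussian curvature somewhere. In the second, the predictors are normal, and the link is continuous and nonconstant on every line through some point. In both settings, $H$ slices under normal errors recover exactly $\min(H-1,d)$ directions. For normal predictors, any continuous link, and a response of any dimension, $d$ random frequencies suffice if the error's characteristic function is nonzero almost everywhere. This number cannot be lowered in general. Symmetric links are allowed throughout. The counts give a stopping rule that detects when coverage has been reached, and one random weight extends the rule to every nonsingular normal predictor distribution.

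*Key words and phrases:* Coverage condition; Fourier transform; Sliced inverse regression; Structural dimension; Sufficient dimension reduction.

## 1. Introduction

A regression with many predictors is easier to display and to model when a few linear combinations carry all the information about the response. Sufficient dimension reduction (SDR; Li 1991; Cook 1998) looks for these combinations without fitting a parametric model. For a $q\times1$ response $\mathbf Y$ and a $p\times1$ predictor $\mathbf X$, its target is the central subspace $\mathcal S_{\mathbf Y|\mathbf X}$, the smallest space $\mathrm{Span}(\beta)$ for which $\mathbf Y\perp\!\!\!\perp\mathbf X\mid\beta^T\mathbf X$. Its dimension $d$ is the structural dimension.

First-moment inverse regression transforms the response and regresses each transformation on $\mathbf X$. Sliced inverse regression (SIR; Li 1991) uses indicators of slices. The Fourier transform (FT) approach uses $e^{i\omega^T\mathbf Y}$ (Zhu, Zhu and Wen 2010; Weng and Yin 2018). Building on Cook and Ni (2005), Weng and Yin (2022) combined $m$ frequencies through a minimum discrepancy function, and obtained optimally weighted estimators and chi-squared tests.

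The linearity condition places the resulting vectors inside the central subspace. That they span it is a separate assumption, the *coverage condition*. It can fail because there are too few transformations, because they are badly placed, or because the link is symmetric (Cook and Weisberg 1991). When it fails, a test of dimension concerns only the part of the central subspace that the method sees.

If the family of all transformations covers the central subspace, then some finite subfamily does too (Portier and Delyon 2013; Weng and Yin 2018). This presupposes coverage and does not say whether a given set of frequencies works. Weng and Yin (2022) found by simulation that a few frequencies are enough and that their values matter little. In learning theory, the failure of first moments is measured by the generative leap exponent (Damian, Lee and Bruna 2025). Closest to our work, Cornacchia, Mikulincer and Mossel (2025) showed that a random shift of a normal mean restores the first-order signal in a single-index model, and left guarantees for general normal multi-index models open. We borrow their idea of perturbing the predictor distribution. With several indices, however, a shift alone does not give coverage (Section 4).

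We fix the regression and ask how many directions are recovered for almost every location and scatter matrix of $\mathbf X$. There are three contributions.

First, we prove an exact law for a scalar link. Under either of two conditions on the link and the predictor family, $k$ transformations with analytic and affinely independent mean functions recover exactly $\min(k,d)$ directions. Thus $\lceil d/2\rceil$ frequencies, or $d+1$ slices under normal errors, are enough wherever they are placed, apart from zeros of the error's characteristic function. Fewer cannot suffice.

Second, for normal predictors and continuous conditional means, we show that a missed direction forces a rigid structure on the regression. It follows that $d$ random frequencies suffice for every continuous link with an additive error whose characteristic function is nonzero almost everywhere. This number does not depend on $p$ or $q$.

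Third, in these settings the rank keeps pace with the number of frequencies until it reaches $d$. Coverage can therefore be recognized from the data.

Section 2 gives the exact law. Section 3 treats general regressions, multivariate responses and estimation. Section 4 contains examples, and Section 5 is a discussion. Proofs are in the Supplementary Material at the end.

## 2. Exact Rank with an FT

### 2.1 FT and the Coverage Condition

Let $\beta\in\mathbb R^{p\times d}$ have rank $d\ge1$, and suppose that the law of $\mathbf Y$ given $\mathbf X$ depends only on $U=\beta^T\mathbf X$. This conditional law is fixed throughout. For a bounded measurable transformation $g=(g_1,\dots,g_k)^T$ of the response, define
$$
\xi=\mathrm{Cov}(\mathbf X)^{-1}\mathrm{Cov}\{\mathbf X,g(\mathbf Y)\}\in\mathbb R^{p\times k},\qquad h(x)=\mathrm E\{g(\mathbf Y)\mid U=x\}.
$$
The FT with frequencies $\omega_1,\dots,\omega_m$ has $k=2m$, with components $\cos(\omega_j^T\mathbf Y)$ and $\sin(\omega_j^T\mathbf Y)$. In this case $\mathrm{Span}(\xi)$ is the target of all five estimators of Weng and Yin (2022). SIR with $H$ slices has $k=H-1$.

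### 2.2 The Generic Rank

An elliptical family consists of the laws of $\mu+\Sigma^{1/2}Z$, where $Z$ is a fixed spherical vector with a positive density and finite second moments. We call $(\mu,\Sigma)$, with $\Sigma$ positive definite, a *design*. "Almost every design" refers to Lebesgue measure on these pairs.

The family is *analytic* if $\mathrm{Cov}\{\mathbf X,\psi(\mathbf X)\}$ is real analytic in $(\mu,\Sigma)$ for every bounded measurable $\psi$.

**Lemma 1.** *The normal family and the $t$ families with more than two degrees of freedom are analytic. In any analytic elliptical family,*
$$
\xi=\beta\,\mathrm{Cov}(U)^{-1}\mathrm{Cov}\{U,h(U)\},\tag{2.1}
$$
*and $\mathrm{rank}(\xi)$ equals its maximum over all designs outside a closed null set.*

We call this maximum the *generic rank*. It is at most $\min(k,d)$. Formula (2.1) applies to a basis of any dimension reduction subspace, so $\mathrm{Span}(\xi)$ lies in all such subspaces. Hence $\mathrm{rank}(\xi)=d$ implies
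$$\mathrm{Span}(\xi)=\mathrm{Span}(\beta)=\mathcal S_{\mathbf Y|\mathbf X}.$$

### 2.3 The Number of $\omega$

Let $\{F_\theta:\theta\in\Theta\}$ be a family of distributions indexed by an open interval. We use the following conditions.

**(M)** Given $\mathbf X$, the response has law $F_{f(U)}$, where the link $f:\mathbb R^d\to\Theta$ is measurable.

**(T)** The functions $G_j(\theta)=\int g_j\,dF_\theta$ are real analytic on $\Theta$, and $1,G_1,\dots,G_k$ are linearly independent.

Condition (T) involves neither the link nor the design.

**Theorem 1.** *Assume (M), (T), and one of the following.*

*(a) The link is twice continuously differentiable near a point at which $\nabla f\ne0$ and the Hessian, restricted to the hyperplane $(\nabla f)^\perp$, is nonsingular. The predictors belong to an analytic elliptical family with finite moments of order $2d+1$.*

*(b) The link is continuous, and there is a point such that $f$ is nonconstant on every line through it. The predictors are normal.*

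*Then, for almost every design,*
$$\mathrm{rank}(\xi)=\min(k,d).$$

Condition (a) asks for nonzero Gaussian curvature of one level surface at one point. It places no restriction on the link elsewhere.

Condition (b) needs no derivatives. It holds for continuous links with a strict local extremum or a nonempty bounded level set, and also for $\max_jx_j$ and $x_1x_2\cdots x_d$.

Call $w$ an *invariant direction* of $f$ if $f(x+sw)=f(x)$ for all $x$ and $s$. A nonzero invariant direction means that an index is redundant. When $d\le2$, the link condition in (b) holds for every continuous link without such a direction (Section S5).

**Corollary 1.** *Assume (a) or (b). Each statement below holds for almost every design.*

1. *Let $Y=f(U)+\epsilon$, where $\epsilon$ is independent of $\mathbf X$ and has characteristic function $\varphi_\epsilon$. For any fixed $0<\omega_1<\dots<\omega_m$ with $\varphi_\epsilon(\omega_j)\ne0$, the FT has rank $\min(2m,d)$.*
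2. *If $\epsilon$ is nondegenerate normal, SIR with any fixed $H-1$ distinct cut points has rank $\min(H-1,d)$. The same holds for an ordered probit response with $H$ categories.*
3. *If $Y$ is binomial with $N$ trials and success probability $f(U)\in(0,1)$, SIR with one slice per value has rank $\min(N,d)$.*

No moment of the response is required. The exceptional set of designs may depend on the regression and on the transformations.

## 3. General Regressions

### 3.1 The Structure of a Rank Deficiency

The next theorem assumes neither (M) nor (T).

**Theorem 2.** *Let the predictors be normal, and let $h:\mathbb R^d\to\mathbb R^k$ be bounded and continuous. Suppose that the generic rank is $r<d$.*

1. *For every $x\in\mathbb R^d$, there is a subspace $L$ of dimension $d-r$ such that $h(x+L)$ lies in an affine subspace of dimension $r$.*
2. *There is a single $w\ne0$ such that, for every $x$, the set $h(x+\mathbb Rw)$ lies in an affine subspace of dimension less than $K_d=\binom{2d}{d}$.*

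For example, consider a categorical response with continuous class probabilities. By part 1, SIR covers the central subspace for almost every normal design if these probabilities have affine dimension at least $d$ along every line through some point. The number $d$ cannot be replaced by $d-1$, because a response with $d$ classes has rank at most $d-1$.

Part 1 has the sharp dimension, but its subspace may depend on the point. Part 2 gives one direction for all points, which is what an arbitrary continuous link requires.

### 3.2 Continuous Links and Multivariate Responses

**Theorem 3.** *Let the predictors be normal, and let $f$ be continuous with no nonzero invariant direction.*

1. *Under (M) and (T), if $k\ge K_d$, then $\mathrm{rank}(\xi)=d$ for almost every design.*
2. *Let $\mathbf Y=f(U)+\epsilon\in\mathbb R^q$, where $\epsilon$ is independent of $\mathbf X$ and $\varphi_\epsilon\ne0$ almost everywhere. For almost every design and almost every $(\omega_1,\dots,\omega_m)$, the FT satisfies*
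$$\mathrm{rank}(\xi)\ge\min(m,d).$$
3. *If $f$ in part 2 is linear, then $\mathrm{rank}(\xi)\le m$ for every design and all frequencies.*

Thus, when $q\ge d$, exactly $d$ random frequencies are needed in the worst case. Part 2 applies to frequencies drawn from any density, including the normal distribution used by Weng and Yin (2022).

### 3.3 A Stopping Rule and a Weighted Estimator

Let $(\mathbf x_l,\mathbf y_l)$, $l=1,\dots,n$, be a random sample from the additive model, with $\varphi_\epsilon\neq0$ almost everywhere. Draw $\omega_1,\omega_2,\dots$ independently from a density, independently of the sample. Let $\hat\xi_m$ be the matrix of least squares slopes for the first $m$ frequencies, and let $\hat r_m$ count its singular values above $n^{-1/4}$.

Put $c=2$ for a scalar response under (a) or (b), and $c=1$ in the setting of Theorem 3(2). Define
$$
\hat m=\min\{m:\hat r_m<cm\},\qquad \hat d=\hat r_{\hat m}.
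$$
Let $\hat P$ project onto the leading $\hat d$ left singular vectors of $\hat\xi_{\hat m}$.

The *weighted* version uses weighted least squares with weights
$$\exp(a^T\mathbf x_l-\mathbf x_l^T\Lambda\mathbf x_l/2).$$
The pair $(a,\Lambda)$ is drawn once, independently of everything else, from a density on vectors and positive definite matrices. Cook and Nachtsheim (1994) used reweighting to achieve ellipticity. Here it moves the design off the exceptional set.

**Theorem 4.** *Assume one of these two settings, with fixed dimensions and finite fourth moments of $\mathbf X$. For almost every design and almost every frequency sequence,*
$$
\Pr(\hat d=d,\ \hat m=\lfloor d/c\rfloor+1)\to1,\qquad
\|\hat P-P_{\mathcal S_{\mathbf Y|\mathbf X}}\|=O_p(n^{-1/2}).
$$
*The weighted version has these properties for every normal design, almost surely in the frequencies and the weight.*

Under the hypotheses of Theorem 4, the rank tests of Weng and Yin (2022) therefore concern the true structural dimension as soon as $cm>d$.

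## 4. Examples

**Model 1.** *This model identifies the exceptional designs.* Let $f(u)=b^Tu+u^TAu/2$ with $A$ symmetric, let $U\sim N(x,V)$, and take frequencies as in Corollary 1(1). Put
$$z(\omega)=V^{-1}\mathrm E\{(U-x)e^{i\omega f(U)}\},\qquad \varphi(\omega)=\mathrm Ee^{i\omega f(U)}.$$
The Gaussian integral $\varphi(\omega)$ is nonzero. Stein's identity gives $z=i\omega\{(b+Ax)\varphi+AVz\}$. Since $AV$ has real eigenvalues,
$$
z(\omega)=i\omega\varphi(\omega)(I-i\omega AV)^{-1}(b+Ax).
$$
Multiply the vectors $z(\pm\omega_j)$ by the invertible matrix $\prod_j\{I+\omega_j^2(AV)^2\}$. By Lagrange interpolation, the products have the same complex span as $(AV)^l(b+Ax)$, $0\le l<2m$. Hence
$$
\mathrm{rank}(\xi)=\min(2m,\kappa),\qquad \kappa=\dim\mathrm{Span}\{(AV)^l(b+Ax):l\ge0\}.
$$

For $f(u)=|u|^2/2$, the rank is zero whenever $x=0$, and at most one whenever $V=I$. It is $\min(2m,d)$ when $V$ has distinct eigenvalues and $x$ is orthogonal to none of its eigenvectors. So neither the mean nor the covariance can be held fixed in Theorems 1 and 3.

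**Model 2.** *These links appear in the simulations of Weng and Yin (2022):*
$$u_1e^{u_2},\qquad u_1(u_2+1),\qquad \frac{u_1}{0.5+(u_2+1.5)^2}.$$
Each is continuous with $d=2$, and the errors are additive and normal. By Corollary 1, any one nonzero frequency recovers both directions for almost every normal design. The stopping rule uses a second frequency to confirm that there is no third direction.

## 5. Discussion

For the models studied here, coverage at a generic design is decided by counting transformations. The count is the smallest possible under Theorem 1, and it is sharp in the worst case for multivariate responses. The same counts allow the rank of $\xi$ to show when no direction is missing.

There are two limitations. First, the results concern rank and give no lower bound on the smallest nonzero singular value. It can be small near an exceptional design or for large $d$; see Huang, Tian and Lin (2023). Additional frequencies may therefore still improve precision.

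Second, for $d\ge3$ we have not proved the exact law for continuous links that satisfy neither (a) nor (b). For these links, with normal predictors and no redundant index, Theorem 3 gives coverage with $\binom{2d-1}{d}$ prescribed frequencies or $d$ random ones. Whether $\lceil d/2\rceil$ always suffice remains open.

## Supplementary Material

### S1. Proof of Lemma 1 and Notation

Write $Q=(x-\mu)^T\Sigma^{-1}(x-\mu)$. A complex perturbation of $(\mu,\Sigma)$ of small size $\eta$ changes $Q$ by at most $C\eta(1+|x|^2)$. The normal and $t$ densities therefore extend holomorphically to a complex neighborhood of each design. On that neighborhood they are dominated by a function integrable against $1+|x|$. Integration gives analyticity.

In an elliptical family, $\mathrm{Cov}(\mathbf X)$ is a fixed multiple of $\Sigma$, and
$$\mathrm E(\mathbf X-\mu\mid U)=\Sigma\beta(\beta^T\Sigma\beta)^{-1}(U-\beta^T\mu).$$
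This gives (2.1).

Take a minor of $\xi$ of the largest size that is not identically zero. It is analytic on the connected set of designs, so its zero set is closed and null (Mityagin 2020). $\square$

Every location vector and positive definite scatter matrix for $U$ arises from some design. The generic rank is thus the maximum of $\mathrm{rank}\,\mathrm{Cov}\{U,h(U)\}$ over these parameters.

For normal predictors, define
$$u(x,V)=\mathrm Eh(x+V^{1/2}Z),\qquad Z\sim N(0,I_d).$$
Write $D^ju[\cdot,\dots,\cdot]$ for its $j$th derivative in $x$. The function $u$ is analytic, and differentiating the normal density gives
$$
(Du)^T=V^{-1}\mathrm{Cov}\{U,h(U)\},\qquad
\frac{d}{dt}u\{x,V+t(ab^T+ba^T)\}\Big|_{t=0}=D^2u[a,b].\tag{S.1}
$$
So the generic rank $r$ is the maximal rank of $Du$, and it is attained on a dense open set. If $h$ is bounded and continuous, then $u(\cdot,V)\to h$ locally uniformly as $V\to0$.

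### S2. Proof of Theorem 1 under (a)

Dropping transformations if necessary, assume $k\le d$. By Lemma 1, it is enough to find one design with rank $k$. We shrink the design until only a quadratic approximation of the link matters. The calculation then produces a Krylov sequence, as in the iterative Hessian transformation of Cook and Li (2002).

*Step 1: normalization.* The analytic functions $G_1',\dots,G_k'$ are linearly independent, so their Wronskian has isolated zeros. The condition on the point in (a) is open, and $\nabla f\ne0$ there. After moving the point slightly, we may assume that the Wronskian is nonzero at its link value $\theta_0$.

An invertible linear transformation of $g$ and subtraction of constants then give
$$G_j(\theta)=(\theta-\theta_0)^j+O(|\theta-\theta_0|^{k+1}),\qquad j=1,\dots,k.$$
These operations preserve the rank. Since $G_j$ is bounded,
$$|G_j(\theta)|\le C\min(1,|\theta-\theta_0|^j)\quad\text{on }\Theta.\tag{S.2}$$

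Choose affine coordinates centered at the point as follows. The first basis vector has inner product one with $\nabla f$. The others lie in $(\nabla f)^\perp$ and diagonalize the Hessian there. After rescaling them,
$$
f(x)=\theta_0+x_1+\frac12\sum_{l=2}^d\alpha_lx_l^2+x_1\ell(x)+o(|x|^2),
$$
where $\ell$ is linear and $\alpha_2,\dots,\alpha_d$ are distinct and nonzero.

*Step 2: rescaling.* Let $Z$ now be the $d$-dimensional marginal of the spherical vector defining the family. Set
$$
U_\delta=D_\delta(Z+e),\qquad D_\delta=\mathrm{diag}(\delta^2,\delta,\dots,\delta),\qquad e=(0,1,\dots,1)^T.
$$
As $\delta\downarrow0$, pointwise in $Z$,
$$
\delta^{-2}\{f(U_\delta)-\theta_0\}\to c_0+Q,\qquad Q=b^TZ+\tfrac12Z^TAZ,
$$
where $c_0$ is a constant, $b=(1,\alpha_2,\dots,\alpha_d)^T$ and $A=\mathrm{diag}(0,\alpha_2,\dots,\alpha_d)$.

Fix a small $\eta>0$ and let $\delta\le1$. If $|U_\delta|\le\eta$, Taylor's theorem gives $|f(U_\delta)-\theta_0|\le C\delta^2(1+|Z|^2)$. Otherwise $\delta|Z+e|>\eta$. In both cases, (S.2) gives
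$$\delta^{-2j}|G_j\{f(U_\delta)\}|\le C(1+|Z|^2)^j.$$
The moment assumption and dominated convergence yield
$$
\delta^{-2j}D_\delta^{-1}\mathrm{Cov}[U_\delta,G_j\{f(U_\delta)\}]\to\mathrm E\{Z(c_0+Q)^j\}.\tag{S.3}
$$
Since $\mathrm EZ=0$, these $k$ limits have the same span as $\mathrm E(ZQ),\dots,\mathrm E(ZQ^k)$.

*Step 3: the limiting rank.* A spherical vector is a uniform direction times an independent radius. The mean of a homogeneous polynomial of degree $s\le2d+1$ in $Z$ is therefore its standard normal mean times a constant $\rho_s>0$. Expand
$$
\mathrm E(ZQ^j)=\sum_{l=0}^j\binom jl\mathrm E\{Z(b^TZ)^{j-l}(Z^TAZ/2)^l\}.
$$
The term $l=j$ vanishes by symmetry.

Apply the pairing formula for normal moments to the other terms. In each pairing, the free factor $Z$ is joined through a chain of $i\le l$ quadratic factors to a linear factor, and the remaining factors give a scalar. The pairing thus contributes a multiple of $A^ib$.

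A chain with $i=j-1$ requires $l=j-1$ and uses every factor. There are $2^{j-1}(j-1)!$ such pairings. Hence
$$
\mathrm E(ZQ^j)\in j!\,\rho_{2j}A^{j-1}b+\mathrm{Span}(b,Ab,\dots,A^{j-2}b).
$$
The diagonal entries of $A$ are distinct and no entry of $b$ is zero. By the Vandermonde determinant, $b,Ab,\dots,A^{k-1}b$ are independent. The limits in (S.3) are therefore independent, and the rank is $k$ for small $\delta$. $\square$

### S3. Proof of Theorem 2(1)

On the open set where $Du$ has rank $r$, let $E=\mathrm{Im}(Du)$ and $N=\ker(Du)$. These subspaces vary smoothly. A *section* of such a family is a locally defined smooth function taking values in it.

*Step 1: two derivative identities.* Let $v$ be a section of $N$. Differentiate $Du[v]=0$ in $x$ along $a$, and separately in $V$ along $ab^T+ba^T$. By (S.1),
$$
D^2u[v,a]=-Du[\partial_av]\in E,\qquad D^3u[v,a,b]=-Du[\dot v]\in E,\tag{S.4}
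$$
where $\dot v$ is the corresponding derivative in $V$.

*Step 2: two auxiliary subspaces.* Fix $V$ and define
$$
M=\{w:D^2u[w,a]\in E\text{ for all }a\},
$$
$$
M_0=\{v\in M:D^3u[v,w,a]\in E\text{ for all }w\in M\text{ and all }a\}.
$$
By (S.4), $N\subseteq M_0\subseteq M$. The kernel of a continuous family of linear maps has locally constant dimension on a dense open set. Applying this first to $M$ and then to $M_0$, we restrict to a dense open set of $x$ on which both vary smoothly.

Every section of $E$ has the form $Du[a(x)]$. Its derivative along $w\in M$ is $D^2u[w,a]+Du[\partial_wa]$, which lies in $E$. In particular, $E$ is constant along any curve tangent to $M$.

Let $v,w$ be sections of $M$. Differentiating the section $D^2u[w,a]$ of $E$ along $v$ gives
$$D^3u[v,w,a]+D^2u[\partial_vw,a]\in E.$$
The first term is symmetric in $v$ and $w$. For a section $v$ of $M$, it follows that
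$$
v\in M_0\iff\partial_vw\in M\text{ for all sections }w\text{ of }M
\iff\partial_wv\in M\text{ for all sections }w\text{ of }M.\tag{S.5}
$$

*Step 3: straight lines.* This step is the classical argument that the leaves of a relative nullity distribution are flat; the notion is due to Chern and Kuiper (1952).

Let $v,v'$ be sections of $M_0$, and let $w$ be a section of $M$. By (S.5), the vectors $\partial_{v'}v$, $\partial_wv$ and $[w,v']=\partial_wv'-\partial_{v'}w$ lie in $M$. Applying (S.5) again,
$$
\partial_w(\partial_{v'}v)=\partial_{v'}(\partial_wv)+\partial_{[w,v']}v\in M.
$$
Thus $\partial_{v'}v\in M_0$.

Take a local basis $v_i$ of $M_0$, and write $\partial_{v_i}v_j=\sum_l\Gamma_{ij}^lv_l$. Every solution of
$$
x'=\sum_iy_iv_i(x),\qquad y_l'=-\sum_{i,j}\Gamma_{ij}^l(x)y_iy_j
$$
satisfies $x''=0$. So, for each $v\in M_0(x)$, the line $x+sv$ is tangent to $M_0$ for small $s$.

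The space $E$ is constant along this segment, and hence $u(x+sv,V)-u(x,V)\in E(x,V)$. Analyticity extends this inclusion to all real $s$. In particular,
$$
u\{x+N(x,V),V\}\subseteq u(x,V)+E(x,V)\tag{S.6}
$$
for a dense set of pairs $(x,V)$.

*Step 4: passage to the limit.* Given $x$, choose such pairs $(x_j,V_j)\to(x,0)$. By compactness, along a subsequence $N(x_j,V_j)$ and $E(x_j,V_j)$ converge to subspaces $L$ and $E_0$ of dimensions $d-r$ and $r$. Local uniform convergence in (S.6) gives $h(x+L)\subseteq h(x)+E_0$. $\square$

### S4. Proof of Theorem 2(2)

We differentiate the equation $Du[v]=0$ until it yields a closed system of ordinary differential equations. This is the method of prolongation for overdetermined systems.

Let $\Omega$ be an open set of pairs $(x,V)$ on which the rank is $r$ and $N$ has a nowhere zero section $v$. A polynomial $P=\sum_\alpha c_\alpha(x,V)\zeta^\alpha$ with smooth coefficients acts by $Pu=\sum_\alpha c_\alpha\partial_x^\alpha u$. For a coordinate index $a$, let $\partial_aP$ denote differentiation of the coefficients in $x_a$.

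For $j\ge1$, let $I_j$ be the set of homogeneous $P$ of degree $j$ for which $(P+R)u=0$ on $\Omega$, for some $R$ containing only degrees $1,\dots,j-1$. This set is closed under sums and multiplication by smooth functions. Also $v^T\zeta\in I_1$.

*Step 1: two closure rules.* We claim that
$$
P\in I_j\quad\Longrightarrow\quad \zeta_aP\in I_{j+1}\ \text{ and }\ \zeta_a\partial_bP+\zeta_b\partial_aP\in I_{j+1}.\tag{S.7}
$$
Write $B=P+R$. Differentiating $Bu=0$ in $x_a$ gives the first rule.

For the second, differentiate $Bu=0$ in $x_a$ and $x_b$. Subtract its derivative in $V$ along $e_ae_b^T+e_be_a^T$, denoted by a dot. By (S.1), the terms $(\zeta_a\zeta_bB)u$ cancel, leaving
$$
(\zeta_a\partial_bB+\zeta_b\partial_aB+\partial_a\partial_bB-\dot B)u=0.
$$
The part of degree $j+1$ is $\zeta_a\partial_bP+\zeta_b\partial_aP$, and there is no constant term.

*Step 2: differentiating the coefficients.* Let $\ell$ be a linear form in $\zeta$ with smooth coefficients. Suppose $j\ge1$ and $\zeta^\alpha\ell\in I_{j+1}$ for all $|\alpha|=j$. Fix $|\gamma|=j-1$, and let $T_{abc}$ be the class of $\zeta^\gamma\zeta_a\zeta_c\partial_b\ell$ modulo $I_{j+2}$.

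By definition, $T_{abc}=T_{cba}$. Applying (S.7) to $\zeta^\gamma\zeta_c\ell$ gives $T_{abc}=-T_{bac}$. Therefore
$$
T_{abc}=-T_{bac}=-T_{cab}=T_{acb}=T_{bca}=-T_{cba}=-T_{abc},
$$
so $T_{abc}=0$. Thus $\zeta^\alpha\partial_b\ell\in I_{j+2}$ for all $|\alpha|=j+1$.

Start with $\ell=v^T\zeta$ and $j=1$. Induction and the first rule in (S.7) give
$$
\zeta^\alpha(\partial_x^\gamma v)^T\zeta\in I_{d+1}\qquad(|\alpha|=d,\ |\gamma|\le d-1).\tag{S.8}
$$

*Step 3: a direction independent of $x$.* Fix a $V$ occurring in $\Omega$, and put $W_j(x)=\mathrm{Span}\{\partial_x^\gamma v(x,V):|\gamma|\le j\}$. Choose a ball on which $W_0,\dots,W_d$ have constant dimensions. These dimensions are nondecreasing and lie between $1$ and $d$. So $W_j=W_{j+1}$ for some $j\le d-1$.

Derivatives of sections of $W_j$ then remain in $W_j$, which is therefore constant on the ball. Choose a unit vector $w\in W_j$. On a smaller ball, $w$ is a combination of the $\partial_x^\gamma v$, $|\gamma|\le d-1$, with smooth coefficients.

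By (S.8), for $|\alpha|=d$ the vector $\partial_w\partial_x^\alpha u$ is a combination, with smooth coefficients, of the $K_d-1$ vectors
$$\partial_x^\gamma u,\qquad 1\le|\gamma|\le d.$$
The same is immediate for $1\le|\alpha|<d$. Along each segment in the ball parallel to $w$, these vectors thus satisfy a closed linear differential system with scalar coefficients. Their span is constant along the segment, and it contains $\partial_wu$.

It follows that the $K_d$ vectors
$$u(x+s_iw,V)-u(x,V),\qquad i=1,\dots,K_d,\tag{S.9}$$
are linearly dependent for all $(x,s_1,\dots,s_{K_d})$ in a nonempty open set. Their Gram determinant is analytic, so they are dependent for all $x$ and all $s_i$.

*Step 4: passage to the limit.* The set where the rank is $r$ is dense, so the construction is possible for a sequence $V\to0$. Pass to a subsequence along which the unit vectors $w$ converge. The dependence in (S.9) passes to the limit, with $h$ in place of $u$. This is the assertion. $\square$

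### S5. Proofs of Theorem 1 under (b), Corollary 1 and Theorem 3

Under (M), $h=G\circ f$ with $G=(G_1,\dots,G_k)^T$. If a continuous link is nonconstant on a line, it takes an interval of values there. By (T), no nonzero combination of the $G_j$ is constant on an interval. Consequently,
$$
f\text{ nonconstant on a line}\quad\Longrightarrow\quad h\text{ affinely spans }\mathbb R^k\text{ on that line}.\tag{S.10}
$$

*Theorem 1 under (b).* Suppose $r<\min(k,d)$, and apply Theorem 2(1) at the point given by (b). It gives a line through that point on which $h$ has affine dimension at most $r<k$. This contradicts (S.10).

*The case $d\le2$.* For $d=1$, the link condition in (b) says that $f$ is nonconstant. For $d=2$, suppose a nonconstant $f$ is constant on some line through every point. Two such lines with different link values are disjoint, hence parallel. Every other such line has a value different from at least one of these two, so it is parallel to them as well. Their common direction is invariant.

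*Corollary 1.* We check (T). In part 1, the real and imaginary parts of $\varphi_\epsilon(\omega_j)e^{i\omega_j\theta}$ have the same span as $\cos\omega_j\theta$ and $\sin\omega_j\theta$. These functions and $1$ are independent.

In part 2, absorb the error mean into the cut points $t_j$, so that $G_j(\theta)=\Phi\{(t_j-\theta)/\sigma\}$. The derivatives are nonzero multiples of $e^{-\theta^2/(2\sigma^2)}e^{t_j\theta/\sigma^2}$, which are independent.

In part 3, the $N+1$ binomial probabilities form a basis of the polynomials of degree at most $N$, and they sum to one. Any $N$ of them satisfy (T).

*Theorem 3(1).* Suppose $r<d$, and take $w$ from Theorem 2(2). Since $k\ge K_d$, (S.10) forces $f$ to be constant on every line parallel to $w$. This is a contradiction.

*Theorem 3(2).* For $t\in\mathbb R^q$, the invariant directions of $t^Tf$ form a subspace. Let $R_t$ be its orthogonal complement. Apply part 1 to the response $t^T\mathbf Y$, with its redundant indices removed. This gives the following fact, which is trivial when $R_t=\{0\}$:

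$(*)$ For any $K_d/2$ distinct $\lambda>0$ with $\varphi_\epsilon(\lambda t)\ne0$, the columns for the frequencies $\lambda t$ span $\beta R_t$ at almost every design.

Fix a possibly empty list of frequencies with generic rank $r<d$, and let $S(\mu,\Sigma)$ be its column space. Call $\omega$ *redundant* if adding it leaves the generic rank equal to $r$. The columns of a redundant frequency lie in $S(\mu,\Sigma)$ at almost every design. We show that the redundant frequencies form a null set.

Let $\mathcal T$ be the set of $t$ for which $\beta R_t\subseteq S(\mu,\Sigma)$ at almost every design. Suppose $\mathcal T$ contains a basis $t_1,\dots,t_q$. A direction invariant for every $t_l^Tf$ is invariant for $f$, so $\sum_lR_{t_l}=\mathbb R^d$. This contradicts $r<d$. Hence $\mathcal T$ lies in a proper subspace.

For $t\notin\mathcal T$, fact $(*)$ shows that the ray through $t$ contains fewer than $K_d/2$ redundant frequencies with $\varphi_\epsilon\ne0$. The generic rank is a supremum of ranks of matrices continuous in the frequencies, so it is a Borel function of them. Integration in polar coordinates now shows that the redundant frequencies form a null set.

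Thus almost every new frequency raises the generic rank until it reaches $d$. By induction, almost every $m$-tuple has generic rank at least $\min(m,d)$. Lemma 1 and Fubini's theorem finish the proof.

*Theorem 3(3).* If $f(u)=Bu$, Stein's identity gives
$$
\Sigma^{-1}\mathrm E\{(\mathbf X-\mu)e^{i\omega^T\mathbf Y}\}=i\,\mathrm E(e^{i\omega^T\mathbf Y})\,\beta B^T\omega.
$$
The real and imaginary parts are multiples of one real vector. Each frequency therefore contributes at most one direction. $\square$

### S6. Proof of Theorem 4

Let $\xi_m$ be the population matrix for the first $m$ frequencies, and let $r_m$ be its rank. In the scalar case, the numbers $|\omega_j|$ are almost surely distinct and positive, with $\varphi_\epsilon(\omega_j)\ne0$, and their signs do not affect the span. Corollary 1, Theorem 3(2) and Fubini's theorem give
$$\min(cm,d)\le r_m\le d\qquad\text{for all }m,$$
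for almost every design and frequency sequence. The first $m$ with $r_m<cm$ is therefore $m_0=\lfloor d/c\rfloor+1$, and $r_{m_0}=d$.

Each $\hat\xi_m$ is a smooth function of sample means with finite variances, so $\hat\xi_m-\xi_m=O_p(n^{-1/2})$. By Weyl's inequality for singular values, $\hat r_m=r_m$ for all $m\le m_0$ with probability tending to one. This proves the first assertion.

On that event, $(I-\hat P)\hat\xi_{m_0}$ has operator norm at most $\|\hat\xi_{m_0}-\xi_{m_0}\|$. Hence
$$\|(I-\hat P)\xi_{m_0}\|\le2\|\hat\xi_{m_0}-\xi_{m_0}\|.$$
Both projections have rank $d$. Dividing by the positive $d$th singular value of $\xi_{m_0}$ therefore bounds $\|\hat P-P_{\mathcal S_{\mathbf Y|\mathbf X}}\|$ and proves the second assertion.

Weighting leaves the law of $\mathbf Y$ given $\mathbf X$ unchanged. It replaces the design $N(\mu,\Sigma)$ by $N(\mu^*,\Sigma^*)$, where
$$\Sigma^*=(\Sigma^{-1}+\Lambda)^{-1},\qquad\mu^*=\Sigma^*(\Sigma^{-1}\mu+a).$$
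For each $(\mu,\Sigma)$, the map $(a,\Lambda)\mapsto(\mu^*,\Sigma^*)$ is a diffeomorphism onto an open set. So $(\mu^*,\Sigma^*)$ has a density and almost surely avoids the exceptional set. The weighted slopes are smooth functions of averages of bounded variables, and the preceding argument applies. $\square$
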